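# A short proof of the honest expected-length frontier for transported complier effects

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalSmith [2026] determined the order of the minimax expected length of honest confidence sets for a complier effect transported from a source population to a target population. When the effective strength $t_n=n\mu_n^2/\kappa_n$ is at least $t_0$, the order is $\min\{1,t_0^{-1/2}\}$, both globally and at every fixed design geometry, and score inversion attains it. This paper gives a short, self-contained proof for the same model classes and the same confidence sets, with better constants. The lower bound follows from one application of the Cauchy–Schwarz inequality over the whole parameter range. The length of the score set is controlled by a triangle inequality that holds for every sample. In finite-cell designs with estimated weights, another samplewise inequality replaces the analysis of a U-statistic. It also allows a number of cells proportional to the sample size, in place of $o(\sqrt n)$.

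## 1 Introduction

A transported complier effect is a ratio of two reweighted intention-to-treat contrasts. Inference about it is hard when the denominator $\mu_n$ is small, or when the transport weights have a large second moment $\kappa_n$. With $n$ source observations, CausalSmith [2026], cited below as CS, showed that the two difficulties act through the single index

$$t_n=\frac{n\mu_n^2}{\kappa_n}.$$

The main theorem of CS says that, over laws with $t_n\ge t_0$, the minimax expected length of an honest confidence set has order

$$\phi(t_0)=\min\{1,t_0^{-1/2}\},$$

and that an Anderson–Rubin/Fieller set $C_n$ attains this order. We reprove that theorem, together with its fixed-geometry and finite-cell forms, from three elementary inequalities.

The lower bound, Theorem 2, uses a law $P_\vartheta$ with complier effect $\vartheta$ for every $\vartheta\in[-1,1]$. For any confidence set, Cauchy–Schwarz gives

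$$P_0(\vartheta\in C_n)\ge P_\vartheta(\vartheta\in C_n)^2\exp(-2t_0\vartheta^2).$$

The left side integrates to the expected length. The Gaussian factor integrates to at least $\phi(t_0)$, so both regimes of the rate come from one integral.

The upper bound, Theorem 3, uses the fact that a score set with radius $r$ and estimated first stage $M_D$ has length $\lambda(C_n)$ satisfying

$$\mu_n\lambda(C_n)\le 2r+2|M_D-\mu_n|.$$

Both terms on the right have mean $O(\sqrt{\kappa_n/n})$. We never divide by $M_D$, so samples in which it is small need no separate treatment.

The finite-cell result, Theorem 4, uses the fact that the statistic $\widehat K_n$ in the radius is always at least the second moment of the estimated weights, once the target sample is large relative to the number of cells. Coverage then follows from Markov's inequality, whether or not $\widehat K_n$ concentrates.

Section 2 compares the argument with earlier work. Section 3 gives the model, Sections 4 and 5 state the results, and Section 6 discusses their scope. All proofs are in the appendices.

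## 2 Related work

### 2.1 Comparison with the closest results

The model, the index $t_n$, the rate and the confidence sets are due to CS, whose proof is the only earlier one we know. We keep four of its ideas:

- making compliance proportional to the transport weight in the hard family;
- writing expected length as an integral of inclusion probabilities;
- proving oracle coverage by two Chebyshev bounds;
- conditioning on the target sample in the finite-cell designs.

Part of the length of CS is bookkeeping for formal verification. The table lists only the mathematical steps that are removed here.

| Step | Argument in CS | Argument here |
|---|---|---|
| Lower bound | Confine the tilt to a window tuned to $\alpha$ and $t_0$. Convert a chi-square bound to total variation through an exponential remainder estimate. Subtract it from coverage, and treat two cases for the window. | Apply Cauchy–Schwarz and integrate. |
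| Expected length | Split on the event that the estimated first stage is inaccurate, and bound its probability. Reconcile terms of order $t_n^{-1/2}$ and $t_n^{-1}$. | Take the mean of a triangle inequality. |
| Coverage with estimated weights | Bound the variance of the collision U-statistic. Control its lower tail in two cases, and combine this with a tail bound for the score. | Expand a square and apply Markov's inequality. |

The tools are classical. The complier ratio is that of Imbens and Angrist [1994], and CS takes its transported form from Chen and Huang [2025]. Test inversion for ratios goes back to Anderson and Rubin [1949] and Fieller [1954]. The identity between expected length and integrated inclusion probability is due to Ghosh [1961] and Pratt [1961]. Low [1997] bounds the expected length at one law using coverage over a family, and Evans et al. [2005] study minimax expected measure on bounded parameter spaces. Changing measure by Cauchy–Schwarz is the standard second-moment device, used for example by Brown and Low [1996].

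Among recent work on ratios, Derumigny et al. [2019] construct nonasymptotic intervals given a known lower bound on the denominator. Horowitz [2018] analyzes a non-Studentized Anderson–Rubin test in finite samples. Smucler et al. [2025] describe the shapes of the Studentized score set for the complier effect and its behavior at a fixed law.

## 3 Setup and assumptions

Fix $\alpha\in(0,1)$, $\varepsilon\in(0,1/2)$, $c>0$, and integer sequences $N_n\ge0$ and $k_n\ge1$ with

$$N_n/n\to c,\qquad k_n\to\infty,\qquad k_n/\sqrt n\to0.$$

Let $\Theta=[-1,1]$, and let $\lambda$ be Lebesgue measure. Laws form a triangular array indexed by $n$, and we often suppress the index. The four assumptions below regroup Assumptions 1–15 of CS.

### 3.1 Full-data, sampling, and instrument structure

A unit has a population label $S$, a covariate $X$ in a nonempty measurable space $\mathcal X$, potential receipts $D(0),D(1)$, and potential outcomes $Y(0),Y(1)$. The source population is $S=1$, with covariate law $P_S^X$ and expectation $\mathbb E_S$. The target population is $S=0$, with covariate law $P_T$.

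**Assumption 1** (Support and sampling). *We have $S,D(0),D(1)\in\{0,1\}$ and $Y(0),Y(1)\in[0,1]$, and both populations have positive probability. The data are $n$ i.i.d. source observations $(X_i,Z_i,D_i,Y_i)$ and, independently, $N_n$ i.i.d. draws $X_j^T$ from $P_T$.*

**Assumption 2** (Instrument). *In the source, the binary encouragement $Z$ is independent of the potential variables given $X$, with propensity $e(X)\in[\varepsilon,1-\varepsilon]$ almost surely. The observed variables are $D=D(Z)$ and $Y=Y(D)$. In both populations $D(1)\ge D(0)$, and the outcome under encouragement $z$ is $Y(D(z))$.*

### 3.2 Transport and dispersion

Define the source contrasts

$$\Delta_Y(x)=\mathbb E_S[Y(D(1))-Y(D(0))\mid X=x],\qquad \Delta_D(x)=\mathbb E_S[D(1)-D(0)\mid X=x].$$

**Assumption 3** (Transport).

- ***(Domination.)*** *$P_T$ has a density $w$ with respect to $P_S^X$.*
- ***(Outcome.)*** *$\mathbb E[Y(D(1))-Y(D(0))\mid X=x,S=0]=\Delta_Y(x)$ for $P_T$-almost every $x$.*
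- ***(First stage.)*** *$\mu_n:=\int\Delta_D\,dP_T=\mathbb E[D(1)-D(0)\mid S=0]>0$.*

**Assumption 4** (Dispersion and weak first stage). *We have $w\le2k_n$ almost surely and $\kappa_n:=\mathbb E_S[w(X)^2]\le k_n$. Along the array, $\mu_n\to0$.*

Since $\mathbb E_S[w(X)]=1$, we always have $\kappa_n\ge1$.

### 3.3 Model classes, estimand, and risk

**Definition 1** (Model classes).

- ***(Full model.)*** *$\mathcal P_n$ consists of the arrays with $\mu_n\to0$ whose $n$th row satisfies the other conditions of Assumptions 1–4.*
- ***(Fixed geometry.)*** *An admissible geometry $\mathfrak g$ specifies, for every $n$, a law $P_S^X$ and measurable functions $e:\mathcal X\to[\varepsilon,1-\varepsilon]$ and $w:\mathcal X\to[0,2k_n]$ with $\mathbb E_S w=1$ and $\mathbb E_S w^2\le k_n$. The slice $\mathcal P_n(\mathfrak g)$ consists of the members of $\mathcal P_n$ with this $(P_S^X,w,e)$ in row $n$.*
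- ***(Regular cells.)*** *Fix $0<c_-\le1\le c_+$. The class $\mathcal N_n^{\rm reg}$ consists of the members of $\mathcal P_n$ in which $X$ is a cell label with $k_n$ values, whose source masses satisfy $c_-/k_n\le q_x\le c_+/k_n$.*
- ***(Uniform cells.)*** *$\mathcal N_n$ is the subclass of $\mathcal N_n^{\rm reg}$ with $q_x=1/k_n$ and $e=1/2$.*

Whenever the cell classes are mentioned, we assume, as CS does, that $\mathcal X$ contains $k_n$ measurable singletons for each $n$.

The estimand and the instrument score are

$$\theta_T=\mathbb E[Y(1)-Y(0)\mid D(1)>D(0),\,S=0],\qquad H=\frac{Z}{e(X)}-\frac{1-Z}{1-e(X)}.$$

**Theorem 1** (Identification and range). *Under Assumptions 1–3, for $G\in\{Y,D\}$,*

$$\mathbb E_S[HG\mid X]=\Delta_G(X)\in[-1,1]\quad\text{almost surely}.$$

*Moreover, $\mu_n$ is the target complier share, $\int\Delta_Y\,dP_T=\theta_T\mu_n$, and $\theta_T\in\Theta$.*

A *procedure* is a sequence of data-dependent sets $C_n\subseteq\Theta$ whose graphs are jointly measurable in the data and the parameter. An *oracle* procedure may also use $(w,e)$, and must be almost surely unaffected by the choice of version of $w$.

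**Definition 2** (Honesty, risk, and minimax values). *A procedure is honest over classes $\mathcal M_n$ if*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal M_n}P(\theta_T\in C_n)\ge1-\alpha.$$

*Its risk over $\mathcal M_n$ at $t_0>0$ is*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal M_n:\,t_n\ge t_0}\mathbb E_P\lambda(C_n),$$

*where an empty supremum is zero. Each value below is the infimum of the risk over the indicated honest procedures.*

| Value | Inputs besides the data | Honest over | Risk over |
|---|---|---|---|
| $V^\star(t_0)$ | $w,e$ | $\mathcal P_n$ | $\mathcal P_n$ |
| $V^\star_{\mathfrak g}(t_0)$ | $w,e$ | $\mathcal P_n(\mathfrak g)$ | $\mathcal P_n(\mathfrak g)$ |
| $V^\star_{\mathcal N}(t_0)$ | $w,e$ | $\mathcal P_n$ | $\mathcal N_n$ |
| $V^{\rm cell}(t_0)$ | none | $\mathcal N_n$ | $\mathcal N_n$ |
| $V^{\rm reg}(t_0)$ | $q,e$ | $\mathcal N_n^{\rm reg}$ | $\mathcal N_n^{\rm reg}$ |

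## 4 Oracle minimax rates

All the confidence sets of CS are instances of one construction.

**Algorithm 1** (Score-inversion set $C_n(v,K,L)$). The inputs are a weight function $v$ and a scale $K\ge0$, both possibly data-dependent, and a constant $L>0$.

1. For a response $G$, compute $M_G=n^{-1}\sum_{i=1}^n v(X_i)H_iG_i$.
2. Return $\{\vartheta\in\Theta:|M_Y-\vartheta M_D|\le L\sqrt{K/n}\}$.

A single lower bound serves all five minimax problems.

**Theorem 2** (Lower frontier). *For every $t_0>0$ and every admissible geometry $\mathfrak g$, each value in Definition 2 is at least $(1-\alpha)^2\phi(t_0)$.*

The next statement is the main theorem.

**Theorem 3** (Oracle score inversion and the length frontier). *Put*

$$L_\alpha=\sqrt{\frac{8}{\alpha\varepsilon^2}},\qquad A=2L_\alpha+\frac2\varepsilon,\qquad \widehat\kappa_n=\frac1n\sum_{i=1}^n w(X_i)^2,$$

*and let $C_n=C_n(w,\widehat\kappa_n,L_\alpha)$. For every $n\ge1$ and $P\in\mathcal P_n$,*

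$$P(\theta_T\notin C_n)\le\alpha+\frac{16k_n^2}{n},\qquad \mathbb E_P\lambda(C_n)\le A\,\phi(t_n).\tag{1}$$

*Hence $(C_n)$ is an honest oracle procedure with risk at most $A\,\phi(t_0)$. For every $t_0>0$ and every admissible $\mathfrak g$,*

$$(1-\alpha)^2\phi(t_0)\le V^\star_{\mathfrak g}(t_0)\le V^\star(t_0)\le A\,\phi(t_0).$$

CS proves these bounds, for the same set $C_n$, with the smaller lower constant $3(1-\alpha)^2/16$ and the larger upper constant $\max\{2,4L_\alpha+8/\varepsilon^2\}$. Theorems 2 and 3 therefore imply Theorems 2–5 of CS. The order-one elbow stated there is the case $t_0\le1$. The no-shift result is the case $w=1$, in which $P_T=P_S^X$, $\kappa_n=1$ and $t_n=n\mu_n^2$.

## 5 Cell weight learning

In the cell classes, $w$ is estimated from the target sample. For $N_n\ge2$, let $\widehat p_x$ be the fraction of that sample in cell $x$, and put

$$\widehat w(x)=\frac{\widehat p_x}{q_x},\qquad \widehat K_n=1+\frac{1}{N_n(N_n-1)}\sum_{j\ne l}\frac{\mathbf 1\{X_j^T=X_l^T\}}{q_{X_j^T}}.$$

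The finite-cell set of CS is $C_n=C_n(\widehat w,\widehat K_n,L)$, with $C_n=\Theta$ when $N_n<2$. On $\mathcal N_n$ it needs only the two samples, because $q_x=1/k_n$ and $e=1/2$.

**Theorem 4** (Finite-cell attainment). *Consider either of the following classes.*

- ***(Regular cells.)*** *The class is $\mathcal N_n^{\rm reg}$. Put $\eta=\varepsilon$.*
- ***(Uniform cells.)*** *The class is $\mathcal N_n$. Put $\eta=1/2$ and $c_-=1$.*

*Let $\sigma_n=(\eta^{-2}+n/N_n)^{1/2}$ and $\sigma=(\eta^{-2}+1/c)^{1/2}$. Whenever $N_n\ge2$ and $k_n\le c_-N_n$, every $P$ in the class satisfies*

$$P(\theta_T\notin C_n)\le\frac{4\sigma_n^2}{L^2},\qquad \mathbb E_P\lambda(C_n)\le2\sqrt2\,(L+\sigma_n)\,\phi(t_n).\tag{2}$$

*Hence, for every $L\ge2\sigma/\sqrt\alpha$, the procedure is honest over the class and has risk at most $2\sqrt2\,(L+\sigma)\,\phi(t_0)$.*

Theorems 6 and 7 of CS use critical constants $L\ge\sqrt{2B/\alpha}$ and give the risk constant $\max\{2,4\sqrt2L+8B\}$. There $B=32(1+1/c)$ for uniform cells and $B=8(\varepsilon^{-2}+1/c)$ for regular cells. In both cases $B\ge8\sigma^2$ and $\sigma\ge2$. So Theorem 4 covers those values of $L$ with a smaller risk constant, and Theorem 2 supplies the matching lower bounds.

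## 6 Discussion and limitations

The compact parameter range enters each bound in a simple way. In the lower bound it truncates the Gaussian integral, which produces the elbow. In the upper bound it limits the cost of a first-stage error $|M_D-\mu_n|$ to a length of $2|M_D-\mu_n|/\mu_n$.

For the cell classes, the condition $k_n=o(\sqrt n)$ can be replaced by $k_n\le c_-N_n$ for all large $n$. The proof of Theorem 4 uses no other restriction on $k_n$. The matching lower bound uses the geometry with $w=1$, where the compliance probability in Definition 3 is $\sqrt{t_0/n}$ and tends to zero whatever $k_n$ is. Learning the weights therefore costs nothing in rate even when the number of cells is proportional to the sample size.

### 6.1 Limitations and future work

We do not claim that the constants are sharp. The critical values rest on second moments and are conservative. As in CS, the propensity is known, and weights are learned only in finite-cell designs with known source masses. Estimated propensities and weight learning for continuous covariates are not treated.

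# Appendices

## A Auxiliary arguments and verification note

The first lemma serves the lower bound and the other two serve the upper bounds.

Fix an admissible $\mathfrak g$ and $t_0>0$, and put

$$p(x)=\sqrt{\frac{t_0}{n\kappa_n}}\;w(x).$$

Then

$$\mathbb E_S[p(X)^2]=t_0/n,\qquad 0\le p\le2k_n\sqrt{t_0/n}\to0.\tag{3}$$

Choose $n_0$ such that $p\le1$ for all $n\ge n_0$. In the finitely many earlier rows, which affect no limit, use $p=1$ instead.

**Definition 3** (Least-favorable family). *For $\vartheta\in\Theta$, generate row $n$ of $P_\vartheta$ as follows.*

1. *Let $S$ be a fair coin. Draw $X$ from $P_S^X$ if $S=1$, and from $w\,dP_S^X$ if $S=0$.*
2. *Set $(D(0),D(1))=(0,1)$ with probability $p(X)$. Otherwise set it to $(0,0)$ or $(1,1)$ with equal probability.*
3. *Given all this, draw a sign $\tau\in\{-1,1\}$ with mean $\vartheta$ for compliers and mean $0$ for other units. Set $Y(1)=(1+\tau)/2$ and $Y(0)=(1-\tau)/2$.*
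4. *In the source, draw $Z\sim\mathrm{Bernoulli}(e(X))$ independently of the rest given $X$, and observe $D=D(Z)$ and $Y=Y(D)$.*

We write $\mathbb E_0$ for expectation under $P_0$.

**Lemma 1** (Membership and likelihood ratio). *For $n\ge n_0$ and $\vartheta\in\Theta$, we have $P_\vartheta\in\mathcal P_n(\mathfrak g)$, with $t_n=t_0$ and $\theta_T=\vartheta$. The law of the data under $P_\vartheta$ has a density $\Lambda_\vartheta$ with respect to its law under $P_0$, and*

$$\mathbb E_0\Lambda_\vartheta^2\le\exp(2t_0\vartheta^2).$$

*Proof.* Assumptions 1 and 2 hold by construction, and the conditions on $w$ hold by admissibility. The transport identities hold because the potential variables have the same law given $X$ in both populations. The first stage is

$$\mu_n=\mathbb E_S[w(X)p(X)]=\sqrt{t_0\kappa_n/n}.$$

It is positive, it is at most $\sup p\to0$, and it gives $t_n=t_0$. Since $Y(1)-Y(0)=\tau$, we have $\theta_T=\vartheta$.

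Because $\tau=(2D-1)(2Y-1)$, a source observation is equivalent to $(X,Z,D,\tau)$. The law of $(X,Z)$ does not depend on $\vartheta$. Writing $p=p(X)$,

$$P_\vartheta(D=Z,\ \tau=\pm1\mid X,Z)=\frac{1+p}{4}\pm\frac{p\vartheta}{2},\qquad P_\vartheta(D\ne Z,\ \tau=\pm1\mid X,Z)=\frac{1-p}{4}.$$

One observation therefore has likelihood ratio

$$\ell=1+\frac{2p\vartheta\tau}{1+p}\,\mathbf 1\{D=Z\},$$

and by (3),

$$\mathbb E_0\ell^2=1+\vartheta^2\,\mathbb E_S\frac{2p^2}{1+p}\le1+\frac{2t_0\vartheta^2}{n}.$$

The law of the target sample does not depend on $\vartheta$ either. So $\Lambda_\vartheta$ is a product of $n$ independent copies of $\ell$, and $\mathbb E_0\Lambda_\vartheta^2\le(1+2t_0\vartheta^2/n)^n\le\exp(2t_0\vartheta^2)$. ∎

**Lemma 2** (Length of a score set). *Every set $C_n=C_n(v,K,L)$ satisfies*

$$\mathbb E\lambda(C_n)\le\frac{2}{\sqrt{t_n\kappa_n}}\Big\{L\sqrt{\mathbb EK}+\sqrt{n\,\mathbb E(M_D-\mu_n)^2}\Big\}.$$

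*Proof.* Put $r=L\sqrt{K/n}$. The map $\vartheta\mapsto M_Y-\vartheta M_D$ sends the interval $C_n$ into $[-r,r]$, so $|M_D|\lambda(C_n)\le2r$. Also $\lambda(C_n)\le2$. Hence

$$\mu_n\lambda(C_n)\le|M_D|\,\lambda(C_n)+|M_D-\mu_n|\,\lambda(C_n)\le2r+2|M_D-\mu_n|.$$

Take expectations, bound each mean on the right by the root mean square, and divide by $\mu_n=\sqrt{t_n\kappa_n/n}$. ∎

The upper bounds involve only two responses, $D$ and $U=(Y-\theta_TD)/2$. Put $\Delta_U=(\Delta_Y-\theta_T\Delta_D)/2$ and $m_G=\int\Delta_G\,dP_T$. Theorem 1, whose proof uses no lemma, shows that $|G|\le1$ and $|\Delta_G|\le1$ for $G\in\{D,U\}$. It also gives

$$m_D=\mu_n,\qquad m_U=0,\qquad \{\theta_T\notin C_n(v,K,L)\}=\{4nM_U^2>L^2K\}.\tag{4}$$

**Lemma 3** (Moments at a fixed weight). *Suppose $\eta\le e(X)\le1-\eta$ almost surely for some $\eta>0$, and let $v\in L^2(P_S^X)$ be nonrandom. For $G\in\{D,U\}$,*

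$$\mathbb EM_G=\int v\,\Delta_G\,dP_S^X,\qquad n\operatorname{Var}M_G\le\eta^{-2}\int v^2\,dP_S^X.$$

*Proof.* $M_G$ is an average of $n$ i.i.d. copies of $v(X)HG$. We have $\mathbb E_S[HG\mid X]=\Delta_G(X)$ by Theorem 1 and linearity, and $|HG|\le1/\eta$. ∎

### A.1 Verification note

No proof here invokes a result of CS or of any other cited paper. The outside facts used are Tonelli's theorem and the inequalities of Cauchy–Schwarz, Jensen, Markov and Chebyshev. The proofs have not been machine-checked.

## B Proofs of the main results

*Proof of Theorem 1.* In the source, given $X$ and the potential variables, $Z$ is $\mathrm{Bernoulli}(e(X))$. The corresponding conditional means of $HY$ and $HD$ are therefore $Y(D(1))-Y(D(0))$ and $D(1)-D(0)$. Both lie in $[-1,1]$, and averaging given $X$ proves the first claim.

By monotonicity, $D(1)-D(0)$ is the complier indicator, and

$$Y(D(1))-Y(D(0))=\{Y(1)-Y(0)\}\{D(1)-D(0)\}.$$

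Take expectations given $S=0$ and use Assumption 3. This shows that $\mu_n$ is the target complier share and that $\int\Delta_Y\,dP_T=\theta_T\mu_n$. Finally, $|Y(1)-Y(0)|\le1$ gives $\theta_T\in\Theta$. ∎

*Proof of Theorem 2.* Let $(C_n)$ be honest over $\mathcal P_n(\mathfrak g)$, and put $\gamma_n=\inf_{P\in\mathcal P_n(\mathfrak g)}P(\theta_T\in C_n)$. The inputs $w$, $e$ and $q$ are determined by $\mathfrak g$, so $C_n$ is the same function of the data under every $P_\vartheta$. For $n\ge n_0$ and $\vartheta\in\Theta$, Lemma 1 and Cauchy–Schwarz give

$$\gamma_n^2\le P_\vartheta(\vartheta\in C_n)^2=\big(\mathbb E_0[\Lambda_\vartheta\mathbf 1\{\vartheta\in C_n\}]\big)^2\le\exp(2t_0\vartheta^2)\,P_0(\vartheta\in C_n).$$

By Tonelli's theorem,

$$\mathbb E_0\lambda(C_n)=\int_{-1}^1P_0(\vartheta\in C_n)\,d\vartheta\ge\gamma_n^2\int_{-1}^1\exp(-2t_0\vartheta^2)\,d\vartheta.$$

The number $s=\phi(t_0)$ satisfies $s\le1$ and $t_0s^2\le1$. Substituting $\vartheta=su$, and then using Jensen's inequality and $\log2>2/3$, gives

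$$\int_{-1}^1\exp(-2t_0\vartheta^2)\,d\vartheta\ge s\int_{-1}^1\exp(-2u^2)\,du\ge2s\exp(-2/3)\ge s.$$

Now $P_0\in\mathcal P_n(\mathfrak g)$ has $t_n=t_0$, and $\liminf\gamma_n\ge1-\alpha$. So the risk over $\mathcal P_n(\mathfrak g)$ is at least $(1-\alpha)^2\phi(t_0)$.

The bound persists if the honesty class or the risk class is enlarged. This covers $V^\star_{\mathfrak g}$ and $V^\star$. For the other three values, take $P_S^X$ uniform on $k_n$ cells, $w=1$ and $e=1/2$. This geometry is admissible, and its slice lies in $\mathcal N_n\subseteq\mathcal N_n^{\rm reg}\subseteq\mathcal P_n$. ∎

*Proof of Theorem 3.* The set $C_n$ is defined by a jointly measurable inequality and uses $w$ only at the source covariates, so it is an oracle procedure. We have $\mathbb E\widehat\kappa_n=\kappa_n$. Lemma 3 with $v=w$ and $\eta=\varepsilon$ gives

$$n\,\mathbb E(M_G-m_G)^2\le\kappa_n/\varepsilon^2,\qquad G\in\{D,U\}.\tag{5}$$

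1. **Length.** Lemma 2 and (5) give $\mathbb E\lambda(C_n)\le A\,t_n^{-1/2}$. Also $\lambda(C_n)\le2\le A$. This proves the second bound in (1).

2. **Coverage.** By (4), if $\theta_T\notin C_n$, then $nM_U^2>\kappa_n/(\alpha\varepsilon^2)$ or $\widehat\kappa_n<\kappa_n/2$. The first event has probability at most $\alpha$, by (5) and Markov's inequality. Since
$$\operatorname{Var}\widehat\kappa_n\le\mathbb E_S[w^4]/n\le4k_n^2\kappa_n/n$$
and $\kappa_n\ge1$, the second has probability at most $16k_n^2/n$ by Chebyshev's inequality. This proves the first bound in (1).

Since $k_n^2/n\to0$ and $\phi$ is nonincreasing, the procedure is honest and $V^\star(t_0)\le A\,\phi(t_0)$. The inclusion $\mathcal P_n(\mathfrak g)\subseteq\mathcal P_n$ gives $V^\star_{\mathfrak g}\le V^\star$, and Theorem 2 gives the lower bound. ∎

*Proof of Theorem 4.* Write $N=N_n$, and let $\mathcal T$ denote the target sample. It lies in the $k_n$ cells almost surely, because $P_T\ll P_S^X$. Expanding the square,

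$$\int\widehat w^{\,2}\,dP_S^X=\sum_x\frac{\widehat p_x^{\,2}}{q_x}=\frac1{N^2}\sum_{j,l}\frac{\mathbf 1\{X_j^T=X_l^T\}}{q_{X_j^T}}\le\widehat K_n.$$

Indeed, the terms with $j=l$ contribute at most $k_n/(c_-N)\le1$, and the others at most $\widehat K_n-1$.

Given $\mathcal T$, Lemma 3 applies with $v=\widehat w$. The conditional mean of $M_G$ is $\bar\Delta_G=N^{-1}\sum_j\Delta_G(X_j^T)$, so for $G\in\{D,U\}$,

$$n\,\mathbb E[(M_G-m_G)^2\mid\mathcal T]\le\eta^{-2}\widehat K_n+n(\bar\Delta_G-m_G)^2.\tag{6}$$

The last term has mean at most $n/N$, because $\bar\Delta_G$ averages $N$ i.i.d. variables in $[-1,1]$ with mean $m_G$.

1. **Coverage.** Take $G=U$ in (6), divide by $\widehat K_n\ge1$, and take expectations. This gives $\mathbb E[nM_U^2/\widehat K_n]\le\sigma_n^2$. By (4) and Markov's inequality, $P(\theta_T\notin C_n)\le4\sigma_n^2/L^2$.

2. **Length.** We have $\mathbb E\widehat K_n=1+\sum_xP_T(\{x\})^2/q_x=1+\kappa_n\le2\kappa_n$. Taking expectations in (6) with $G=D$ gives $n\,\mathbb E(M_D-\mu_n)^2\le2\kappa_n\sigma_n^2$. Lemma 2 now yields $\mathbb E\lambda(C_n)\le2\sqrt2\,(L+\sigma_n)\,t_n^{-1/2}$. Also $\lambda(C_n)\le2\le\sigma_n$, which completes (2).

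The conditions $N_n\ge2$ and $k_n\le c_-N_n$ hold for all large $n$, and $\sigma_n\to\sigma$. Honesty and the risk bound follow from (2). ∎
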